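# The Limits of Lifted Certification for Statistical Learning with Logical Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensing-reasoning pipeline passes the outputs of neural sensors to a Markov logic network (MLN). Yang et al. showed that certifying its robustness is at least as hard as inference, and gave a Lagrangian bound that uses an inference oracle. We ask how far that bound can be improved for first-order MLNs whose inference takes polynomial time. The answer depends on which predicates are sensed.

With one binary sensor predicate, there is a fixed two-variable MLN that cannot be certified in polynomial time unless $\mathsf E=\mathsf{NE}$. This holds even if all sensors have the same interval and inverse-polynomial error is allowed. With two unary sensor predicates, exact certification is coNP-complete but has a quasi-polynomial approximation scheme. With one unary sensor predicate and the intervals given by randomized smoothing, the exact certificate of every MLN on $n$ objects can be computed in polynomial time from $n+1$ inference calls, and fewer calls do not suffice. This last result depends on the shape of smoothing intervals, since arbitrary intervals make the problem coNP-complete again.

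## 1 Introduction

Certified defenses guarantee that no bounded perturbation changes a prediction. Randomized smoothing [5, 19] gives such guarantees for large networks, but makes no use of domain knowledge. Yang et al. [23] therefore combined smoothed *sensors* with an MLN that encodes logical rules. Smoothing confines each sensor output to an interval. It remains to bound the MLN's output over the resulting box.

Yang et al. reduce counting to this problem, assume an inference oracle, and derive a bound from it. They give an exact procedure only for Bayesian networks that are binary trees. Yet MLNs are written in first-order logic, and *lifted inference* supplies a polynomial-time oracle for every fixed two-variable MLN, even when its ground graph is dense [21, 2]. This is the natural class in which to seek an exact certificate. We answer three questions about it.

*1. Does efficient inference imply efficient certification?* (Section 3) It does not. We construct fixed two-variable MLNs that are easy to evaluate at every sensor vector and hard to certify. With a binary sensor predicate, a successful attack can be forced to spell out an accepting computation of a nondeterministic machine.

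*2. When does the oracle give an exact certificate?* (Section 4) It does in the case our lower bounds leave open: one unary sensor predicate, with no interval strictly inside another. Smoothing at a common noise level always gives such intervals. The proof shows that every mixture of attacks is equivalent to a mixture along a single chain of attacks. This is our main technical contribution.

*3. How large is the improvement?* (Section 5) For an MLN with one rule, the Lagrangian lower bound is $e^{-\Omega(n)}$ for every choice of multipliers, while the exact value is $1-e^{-\Omega(n)}$.

The table gives the resulting classification. Upper bounds hold for every fixed two-variable MLN, and each lower bound holds for some such MLN. The quasi-polynomial algorithms assume endpoints at distance at least $1/\mathrm{poly}(n)$ from 0 and 1.

| Sensor predicates | Intervals | Exact certification | Error $1/\mathrm{poly}(n)$ |
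|---|---|---|---|
| one unary | from smoothing | polynomial | polynomial |
| one unary | arbitrary | coNP-complete | quasi-polynomial |
| two or more unary | from smoothing | coNP-complete | quasi-polynomial |
| any of arity $\ge2$ | all equal | not polynomial unless $\mathsf E=\mathsf{NE}$ | not quasi-polynomial unless $\mathsf{EXP}=\mathsf{NEXP}$ |

Section 2 defines the model, Sections 3–5 answer the three questions, and Section 6 discusses earlier work. The appendices contain the full proofs.

## 2 Robust Statistical Learning with First-Order Reasoning

### 2.1 Relational Sensing-Reasoning Pipeline

The domain is $[n]$. Some predicates are *sensor predicates*, and each of their ground atoms $a$ receives a probability $p_a$ from a sensor. The remaining predicates are interior, and may have any arity. The output is a nullary predicate $v$.

**Example.** A detector scores each of $n$ image patches for $\mathrm{Lesion}(x)$. Rules relate these atoms to interior predicates and to a diagnosis $v$. This pipeline has one unary sensor predicate. A detector for $\mathrm{Overlaps}(x,y)$ would be a binary one.

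### 2.2 Reasoning Component as First-Order Markov Logic Networks

An MLN $M$ is a finite set of constant-free first-order rules, with equality allowed. A rule is either hard or has a weight $w$ with $e^w$ rational. A world $\omega$ has weight $W(\omega)=0$ if it violates a hard rule. Otherwise $W(\omega)$ is the product of $e^w$ over its satisfied ground rules. Put

$$Z_2(p)=\sum_\omega W(\omega)\prod_a p_a^{\omega(a)}(1-p_a)^{1-\omega(a)}.$$

Let $Z_1(p)$ be the same sum over worlds where $v$ holds. The output of the pipeline is $R(p)=Z_1(p)/Z_2(p)$. The partition functions of [23] are these divided by $\prod_a(1-p_a)$, so the output is the same. An *inference call* returns $Z_1(p)$ and $Z_2(p)$.

**Definition (Robustness).** Fix $M$. The input consists of $n$ in unary, rational intervals $[l_a,u_a]\subseteq[0,1]$, and a rational $\theta$. Decide whether $R(p)>\theta$ throughout the box $\prod_a[l_a,u_a]$.

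We assume $Z_2>0$ on the box. As a function of one coordinate, $R$ is a ratio of affine functions and is therefore monotone. So its extrema occur at corners.

**What does "exact" mean?** An exact certificate is the true range of $R$ over the box. This is the best guarantee available from the sensor intervals alone.

**When is inference efficient?** For a fixed two-variable MLN, inference takes polynomial time if all atoms of each predicate have the same probability [21, 2]. Counting quantifiers may also be allowed [15]. Unary atoms may have distinct probabilities [20, 4].

## 3 Hardness of Certifying First-Order Reasoning

All our hard MLNs select a few objects at random and inspect them. The *type* of a tuple records which entries are equal and which sensor atoms hold on its entries.

**Lemma 1 (Sampling).** *Suppose the sensor predicates have arity at most two. Let $\psi$ be a rational-valued function of the type of a $k$-tuple, with $|\psi|<1/2$. There is a two-variable MLN with $Z_2=n^k$ and*

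$$R(p)=\frac12+\frac1{n^k}\sum_{\bar x\in[n]^k}\mathbb E_{\omega\sim p}\,\psi(\bar x;\omega),$$

*where the sensor atoms are drawn independently. In particular, its inference takes polynomial time at every $p$.*

### 3.1 Hardness with Unary Sensors

Call the intervals **ordered** if, within each sensor predicate, no interval lies in the interior of another.

**Theorem 2 (Unary Hardness).** *In each case below, Robustness is coNP-complete for a fixed two-variable MLN with polynomial-time inference.*

1. *There is one unary sensor predicate, and the intervals are arbitrary.*
2. *There are two unary sensor predicates $S,T$, and the intervals are ordered.*

*In case 2, the $S$-atoms share any fixed rational interval of positive length centered at $1/2$. Only the upper endpoints of the $T$-atoms are prescribed.*

The instances in case 2 can therefore come from Gaussian smoothing at any fixed radius.

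*Proof sketch.* An MLN that tests two random objects for agreement has a quadratic output. Minimizing it solves Partition. See Appendix A.2.

### 3.2 Hardness with Binary Sensors

For a binary predicate, the input need not contain anything except the domain size.

**Theorem 3 (Binary Hardness).** *Fix rationals $0<l<u<1$, and give every atom of one binary sensor predicate the interval $[l,u]$. For every language $\mathcal T\subseteq\{1\}^*$ in NP, there are a two-variable MLN with polynomial-time inference, positive integers $\tau,d,k$, and a constant $c>0$ with the following property. For $N\ge2$ and $n=\tau(N^d+1)$,*

$$1^N\in\mathcal T\ \Longrightarrow\ \min R=\tfrac12,\qquad 1^N\notin\mathcal T\ \Longrightarrow\ \min R\ge\tfrac12+cn^{-k}.$$

*Hence deciding this gap in polynomial time for every such MLN would imply $\mathsf E=\mathsf{NE}$. Doing so in quasi-polynomial time would imply $\mathsf{EXP}=\mathsf{NEXP}$. Moreover, it is undecidable whether a given two-variable MLN has $\min R>1/2$ at every domain size.*

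Here $\mathsf E$ and $\mathsf{NE}$ are deterministic and nondeterministic time $2^{O(n)}$.

*Proof sketch.* A corner of the box is a directed graph. By debiasing the sensors, we make $R-1/2$ proportional to a sum of squares of polynomial constraints on that graph. These constraints may use more than two variables, and can describe a computation. See Appendix A.3.

## 4 Certifying the Robustness of Relational Pipelines

### 4.1 Certifying Sensing Robustness

Suppose a sensor is smoothed with Gaussian noise of standard deviation $\sigma$ and has value $\Phi(z)$, where $\Phi$ is the Gaussian distribution function. Under an input perturbation of norm at most $r\sigma$, its value stays in $[\Phi(z-r),\Phi(z+r)]$ [19, 23].

Both endpoints increase with $z$. So sensors with a common noise level have ordered intervals. This remains true after outward rounding to a common grid, and with Clopper–Pearson bounds at a common sample size and confidence level. The additive intervals in the text experiments of [23] are also ordered.

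### 4.2 Certifying Reasoning Robustness

The next theorem reverses the reduction of [23] for this class.

**Theorem 4 (Robustness $\le$ Counting).** *Let $M$ be any MLN with one unary sensor predicate, and let the intervals be ordered. From $n+1$ inference calls at vectors of the form $(s,\dots,s)$, one can compute $\min R$, $\max R$, and corners attaining them. The time is polynomial in $n$ and the bit lengths of the endpoints and oracle answers.*

*If all intervals have positive length, no deterministic algorithm that sees $M$ only through the oracle computes $\min R$ with $n$ calls.*

Exact certification therefore takes polynomial time for every fixed two-variable MLN in this class, also with counting quantifiers. The rules need not be monotone. An additional $m$ sensors, such as nullary ones or those of a named object, cost a factor $2^m$: we enumerate their endpoints.

To describe the proof, substitute the values of sensors whose intervals are single points. Sort the others so that

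$$l_1\le\dots\le l_n,\qquad u_1\le\dots\le u_n,\qquad l_i<u_i.$$

Represent the corner that lowers exactly the sensors in $D\subseteq[n]$ by the polynomial

$$V_D(t)=\prod_{i\in D}(t-l_i)\prod_{i\notin D}(t-u_i),$$

and put $\mathcal P=\operatorname{conv}\{V_D:D\subseteq[n]\}$. The function $Z_1-\theta Z_2$ is symmetric and affine in each coordinate. It is therefore a linear function of the coefficients of $\prod_i(t-p_i)$. Certification becomes linear optimization over $\mathcal P$, an $n$-dimensional polytope given by $2^n$ generators.

Cut $[n]$ into *blocks* at every $i$ with $u_i<l_{i+1}$. Intervals in different blocks are disjoint. Call $D$ *canonical* if it meets each block in an initial segment. The first proposition handles sensors within a block, and the second handles different blocks.

**Proposition 5 (Exchange).** *Every vertex of $\mathcal P$ equals $V_D$ for a canonical $D$.*

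**Proposition 6 (Uncrossing).** *Let $D,E$ be canonical, with neither containing the other. Then*

$$V_E=cV_D+\sum_{F\subseteq[n]}\mu_FV_F$$

*for some real $c$ and some $\mu\ge0$ with $\mu_{D\cap E}>0$.*

**Proposition 7 (Chains).** *Every point of $\mathcal P$ is a convex combination of polynomials $V_D$ whose sets $D$ are canonical and form a chain under inclusion.*

*Implication.* The chain can be recovered one element at a time. This gives a membership test for $\mathcal P$, and the ellipsoid method turns that test into an optimizer.

> **Algorithm 1: Membership in $\mathcal P$**
>
> Input: a monic polynomial $P$ of degree $n$. Set $J=[n]$.
>
> While $J\ne\emptyset$:
> 1. Put $U(t)=\prod_{j\in J}(t-u_j)$.
> 2. Among the first indices of the blocks of $J$, choose $i$ minimizing $P(l_i)/U(l_i)$. Call the minimum $\lambda$.
> 3. If $\lambda<0$, reject.
> 4. Replace $P$ by $(P-\lambda U)/(t-l_i)$, and remove $i$ from $J$.
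>
> Accept if and only if the remaining constant is nonnegative.

When there are few blocks, the ellipsoid method is unnecessary. Blocks of sizes $n_1,\dots,n_\kappa$ give only $\prod_j(n_j+1)$ canonical corners. With one block, some worst attack lowers the $k$ smallest scores and raises all the others. Appendix B proves these propositions and Theorem 4.

With several unary predicates, Theorem 2 rules out efficient exact certification unless $\mathsf P=\mathsf{NP}$. Approximation remains possible, which separates this case from the binary one.

**Theorem 8 (Approximation).** *Fix the number of sensor predicates, all unary, and let all endpoints lie in $[\gamma,1-\gamma]$. For $0<\varepsilon<1$, a corner $p$ with $R(p)\le e^{4\varepsilon}\min R$ can be found with an inference oracle in time $\exp(\operatorname{polylog}(n/(\gamma\varepsilon)))$. The intervals need not be ordered.*

## 5 Examples

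**Comparison with the Lagrangian bound.** Take the single rule $S(x)\Leftrightarrow v$ with weight $\ln2$. Give all sensors a fixed interval $[l,u]$ with $1/2<l<u<1$. Then

$$\min R=\Bigl(1+\bigl(\tfrac{2-l}{1+l}\bigr)^n\Bigr)^{-1}=1-e^{-\Omega(n)}.$$

Write $\widehat Z_j=Z_j/\prod_i(1-p_i)$. For multipliers $\lambda$, the lower bound of [23] on $\ln R$ is

$$\min_p\bigl(\ln\widehat Z_1(p)+\lambda\cdot p\bigr)-\max_p\bigl(\ln\widehat Z_2(p)+\lambda\cdot p\bigr).$$

Here $\ln\widehat Z_1=\sum_i h(p_i)$, where $h(s)=\ln\frac{1+s}{1-s}$ is strictly convex. The minimum is at most the value at the center. The maximum is at least the average at the two uniform corners. Since $\widehat Z_2\ge\widehat Z_1$ and the multipliers cancel, the bound is at most

$$n\Bigl(h\bigl(\tfrac{l+u}2\bigr)-\tfrac{h(l)+h(u)}2\Bigr)=-\Omega(n).$$

The same argument applies when the multipliers act on log-odds, because $h$ is strictly convex in that coordinate too.

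**A mixed attack.** Let $v$ state that all sensors agree, and take the intervals $[0.1,0.6]$ and $[0.4,0.9]$. Lowering both sensors or raising both gives $R=0.58$. The third canonical corner, $(0.1,0.9)$, gives the minimum $0.18$.

## 6 Related Work

**Certified reasoning.** After [23], CARE [24] approximated MLN inference variationally and smoothed the whole pipeline. COLEP [14] derived bounds for implication rules represented by probabilistic circuits. Manginas et al. [17] studied the hardness of exact bound propagation and used relaxations.

Optimization over interval-valued probabilities also arises in credal networks. It is tractable for binary polytrees [10] and hard in general [8, 18]. Reductions from Partition are standard there, and Theorem 2 follows that tradition. Cozman and Mauá [6] studied relational credal networks. To our knowledge, certification for MLNs with lifted inference has not previously been classified.

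**Lifted inference.** Jaeger [13] based lower bounds for lifted inference on $\mathsf E\ne\mathsf{NE}$, and Beame et al. [2] proved hardness with three variables. Theorem 3 uses their idea of describing computations in finite structures. It also packs several relations into one, in the spirit of Fagin [9]. The difference is that inference in our MLNs is easy, and the adversary alone causes the hardness.

**Symmetric multilinear optimization.** Two-variable exchange arguments for Bernoulli sums appear in Hoeffding [12]. Xu, Adams and Gupte [22] analyzed symmetric multilinear polynomials when all variables share one interval, so that only $n+1$ corners are distinct. Theorem 4 allows distinct intervals. Uncrossing and chain decompositions are standard tools for submodular functions [16]. Our objective need not be submodular, and Proposition 6 supplies the identity that replaces this assumption. Theorem 8 combines moment matching [7] with Barvinok's interpolation method [1].

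## 7 Conclusions

With one smoothed sensor per object, an inference oracle yields the exact reasoning certificate in polynomial time. Allowing arbitrary intervals, a second unary sensor predicate, or a binary sensor predicate destroys this guarantee, even when inference is easy.

The unary lower bounds concern exact certification with endpoints written in binary. We leave open whether Theorem 8 can be made fully polynomial. A practical replacement for the ellipsoid method in the case of many blocks would also be useful.

## References

[1] A. Barvinok. Approximating permanents and hafnians. *Discrete Analysis*, 2017.

[2] P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[3] R. Book. Tally languages and complexity classes. *Information and Control*, 1974.

[4] H. Bui, T. Huynh, R. de Salvo Braz. Exact lifted inference with distinct soft evidence on every object. *AAAI*, 2012.

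[5] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[6] F. Cozman, D. Mauá. On the complexity of propositional and relational credal networks. *ISIPTA*, 2015.

[7] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 2015.

[8] C. de Campos, F. Cozman. The inferential complexity of Bayesian and credal networks. *IJCAI*, 2005.

[9] R. Fagin. A spectrum hierarchy. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 1975.

[10] E. Fagiuoli, M. Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence*, 1998.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1956.

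[13] M. Jaeger. Lower complexity bounds for lifted inference. *Theory and Practice of Logic Programming*, 2015.

[14] M. Kang, N. M. Gürel, L. Li, B. Li. COLEP: certifiably robust learning-reasoning conformal prediction via probabilistic circuits. *ICLR*, 2024.

[15] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR*, 2021.

[16] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[17] V. Manginas et al. A scalable approach to probabilistic neuro-symbolic robustness verification. arXiv:2502.03274.

[18] D. Mauá, C. de Campos, A. Benavoli, A. Antonucci. Probabilistic inference in credal networks: new complexity results. *JAIR*, 2014.

[19] H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.

[20] G. Van den Broeck, J. Davis. Conditioning in first-order knowledge compilation and lifted probabilistic inference. *AAAI*, 2012.

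[21] G. Van den Broeck, W. Meert, A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.

[22] Y. Xu, W. Adams, A. Gupte. Polyhedral analysis of symmetric multilinear polynomials over box constraints. arXiv:2012.06394.

[23] Z. Yang, Z. Zhao, B. Wang, J. Zhang, L. Li, H. Pei, B. Karlaš, J. Liu, H. Guo, C. Zhang, B. Li. Improving certified robustness via statistical learning with logical reasoning. *NeurIPS*, 2022. arXiv:2003.00120.

[24] J. Zhang, L. Li, C. Zhang, B. Li. CARE: certifiably robust learning with reasoning via variational inference. *SaTML*, 2023.

## Appendix A: Hardness of First-Order Reasoning

### A.1 Proof of Lemma 1

Introduce interior unary predicates $X_1,\dots,X_k$, with hard rules

$$\exists x\,X_j(x),\qquad\forall x\forall y\,\bigl(X_j(x)\wedge X_j(y)\to x=y\bigr).$$

These predicates select one tuple in $[n]^k$. Every atomic statement about that tuple is a two-variable sentence. For example, $S(x_i,x_j)$ becomes

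$$\exists x\exists y\,\bigl(X_i(x)\wedge X_j(y)\wedge S(x,y)\bigr).$$

Thus each type $\varphi$ is expressed by a two-variable sentence. Give $\varphi\wedge v$ weight $\ln(\frac12+\psi(\varphi))$, and give $\varphi\wedge\neg v$ weight $\ln(\frac12-\psi(\varphi))$.

For a fixed tuple and fixed sensor atoms, exactly one type holds. The two values of $v$ then have weights $\frac12\pm\psi$, which sum to 1. Summing over tuples and taking expectations proves the lemma. ∎

### A.2 Proof of Theorem 2

Partition asks whether $\sum_i\pm a_i=0$ for some choice of signs. It remains NP-complete for rationals $a_i\in[1/4,1/2]$. To see this, append as many zeros as there are entries, add to every entry a number $C$ larger than their total, and divide by $4C$.

**Case 1.** Put $\xi(x)=2S(x)-1$, and apply Lemma 1 to $\psi(x,y)=\frac14[x\ne y]\,\xi(x)\xi(y)$. With $s_i=\mathbb E\,\xi(i)$,

$$R=\frac12+\frac1{4n^2}\sum_{i\ne j}s_is_j.\tag{1}$$

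Give sensor $i$ the interval $[\frac{1-a_i}2,\frac{1+a_i}2]$, so that $s_i$ ranges over $[-a_i,a_i]$. At a corner,

$$R=\theta+\frac{(\sum_i\pm a_i)^2}{4n^2},\qquad\text{where }\theta=\frac12-\frac{\sum_i a_i^2}{4n^2}.$$

Hence $\min R>\theta$ exactly when there is no partition.

**Case 2.** Use $\xi(x)=(2S(x)-1)T(x)$ instead. Equation (1) still holds. Give every $S$-atom the interval $[\frac{1-\eta}2,\frac{1+\eta}2]$, and give $T(i)$ upper endpoint $a_i$. Whatever its lower endpoint is, $s_i$ ranges over exactly $[-\eta a_i,\eta a_i]$. The preceding reduction applies with $\eta a_i$ in place of $a_i$. The intervals are ordered whenever the lower endpoint of $T(i)$ is a nondecreasing function of $a_i$.

Both problems lie in coNP, because a violating corner can be checked in polynomial time. ∎

### A.3 Proof of Theorem 3

Identify a corner with the directed graph $G$, loops allowed, whose edges are the atoms set to $u$. A *counting polynomial* is an expression built from integers, $S(x,y)$ and $[x=y]$ using addition, multiplication and sums $\sum_x$ over the domain. It takes integer values on graphs.

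**Step 1: realizing a counting polynomial.** Let $H$ have no free variables. Expand $nH=\sum_{x_1}H$ into sums of products of atoms. Pad all terms to a common number $k$ of variables with factors $[x_j=x_1]$. This gives

$$nH(G)=\sum_{\bar x\in[n]^k}\chi(\bar x;G),$$

where $\chi$ depends only on the type of $\bar x$.

For each equality pattern, write $\chi$ as a multi-affine polynomial in the *distinct* ground atoms on the tuple. Substitute $(\omega(a)-l)/(u-l)$ for each atom $a$, and call the result $\widetilde\chi$. At the corner $G$, the substituted variables are independent and their means are the edge indicators of $G$. Therefore $\mathbb E\,\widetilde\chi(\bar x;\omega)=\chi(\bar x;G)$.

Choose a rational $c>0$ with $|c\widetilde\chi|<1/2$. Lemma 1 gives an MLN satisfying

$$R(G)=\tfrac12+c\,n^{1-k}H(G).\tag{2}$$

A *constraint* requires a counting polynomial $h(\bar x)$ to vanish for all $\bar x$. Universal sentences are constraints, as are conditions such as "exactly one $y$ satisfies $S(x,y)$". For a finite set of constraints, take $H=\sum_h\sum_{\bar x}h(\bar x)^2$. By (2), $\min R=1/2$ if some $n$-vertex graph satisfies them all. Otherwise $\min R\ge1/2+cn^{-k}$.

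**Step 2: describing a computation.** Choose a one-tape nondeterministic machine and an integer $d$ such that, for $N\ge2$, we have $1^N\in\mathcal T$ exactly when there is an accepting $N^d\times N^d$ computation tableau. Halting configurations repeat.

For now, allow several binary relations on an $m$-element set, with unary relations stored on diagonals. Impose these constraints:

- The relation $<$ is a strict linear order.
- Exactly one element satisfies First, and it is minimal. Exactly one satisfies Last, and it is maximal.
- We have $\sum_y\mathrm{Succ}(x,y)=1-\mathrm{Last}(x)$. If $\mathrm{Succ}(x,y)$, then $x<y$ and no element lies between them.
- The set In is an initial segment, and $(\sum_x\mathrm{In}(x))^d=\sum_x1$.
- Relations $C_b(x,y)$, one for each tableau symbol $b$, describe an accepting tableau on input $1^{|\mathrm{In}|}$.

The last item consists of the usual Cook–Levin conditions. One symbol per cell, a correct first row, and legal local transitions are universal conditions in the listed relations. Acceptance says that exactly one cell of the last row carries the accepting state. For $m=N^d$, the constraints are satisfiable exactly when $1^N\in\mathcal T$.

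**Step 3: using one relation.** Name the relations of Step 2 as $E_2,\dots,E_\tau$. Require that exactly $\tau$ vertices have loops, and that the other edges among these vertices form a strict linear order. The indicator of the $j$th looped vertex is then

$$I_j(x)=\sum_{y_1,\dots,y_\tau}[x=y_j]\prod_{a\le b}S(y_a,y_b)\prod_{a<b}\bigl(1-[y_a=y_b]\bigr).$$

Define $L_j(x)=(1-S(x,x))\sum_y I_j(y)S(x,y)$, and require $\sum_jL_j(x)=1-S(x,x)$. This partitions the unlooped vertices into $\tau$ layers.

For each $j\ge2$, require that the edges directed from layer $j$ to layer 1 form a perfect matching. This amounts to two "exactly one" constraints. All layers then have the same size $m$, so $n=\tau(m+1)$. On layer 1, define

$$E_j(x,y)=\sum_zL_j(z)S(x,z)S(z,y).$$

This says that $x$ has an edge to the copy of $y$ in layer $j$. Edges from layer 1 to the other layers are so far unconstrained, so they can encode any relations $E_2,\dots,E_\tau$.

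Substitute these expressions into Step 2, and restrict its variables to layer 1 using factors $L_1$. The resulting constraints are satisfiable on $\tau(N^d+1)$ vertices exactly when $1^N\in\mathcal T$. Step 1 gives the stated gap.

**Consequences.** The unary encoding of any language in $\mathsf{NE}$ lies in NP [3]. Deciding that encoding in polynomial time places the language in $\mathsf E$. Deciding it in quasi-polynomial time places the language in $\mathsf{EXP}$. By padding, $\mathsf{NE}\subseteq\mathsf{EXP}$ implies $\mathsf{NEXP}=\mathsf{EXP}$.

For undecidability, remove In and its constraints, and describe a given machine on empty input, treating every halt as acceptance. The construction is effective. Some domain size has $\min R=1/2$ exactly when the machine halts. ∎

A sensor predicate of higher arity simulates $S(x,y)$ by $S(x,y,\dots,y)$. This gives the last row of the table in Section 1.

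## Appendix B: Exact Certification with One Unary Sensor Predicate

### B.1 Proof of Proposition 5

Write a given vertex as $V_D$ with $\sum_{i\in D}i$ as small as possible. If $D$ is not canonical, some block contains $i\notin D$ and $i+1\in D$. Then

$$l_i\le l_{i+1}\le u_i\le u_{i+1}.$$

Since $l_{i+1}\in[l_i,u_{i+1}]$, the polynomial $(t-u_i)(t-l_{i+1})$ is a convex combination of $(t-u_i)(t-u_{i+1})$ and $(t-u_i)(t-l_i)$. Since $u_i\in[l_{i+1},u_{i+1}]$, the last polynomial is a convex combination of $(t-l_i)(t-l_{i+1})$ and $(t-l_i)(t-u_{i+1})$.

Thus $V_D$ is a convex combination of the polynomials for

$$D\setminus\{i+1\},\qquad D\cup\{i\},\qquad(D\cup\{i\})\setminus\{i+1\}.$$

Being a vertex, it equals one of them. The first two have a different sum of roots from $V_D$. The third has a smaller index sum, contrary to the choice of $D$. ∎

### B.2 Proof of Proposition 6

Put $A=D\setminus E$ and $B=E\setminus D$. Both are nonempty. No block meets both, because $D$ and $E$ are initial segments in each block. So every interval indexed by $A$ is disjoint from every interval indexed by $B$.

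Define

$$x_i(t)=\frac{t-u_i}{t-l_i},\qquad y_j(t)=\frac{t-l_j}{t-u_j},\qquad X_F=\prod_{i\in F}x_i,\qquad Y_F=\prod_{j\in F}y_j.$$

We will prove that

$$X_AY_B=c+\sum_{\emptyset\ne A'\subseteq A}\alpha_{A'}X_{A'}+\sum_{\emptyset\ne B'\subseteq B}\beta_{B'}Y_{B'},\tag{3}$$

with $\alpha,\beta\ge0$ and $\alpha_A>0$. Multiplying by $V_D$ then proves the proposition, since

$$X_AY_BV_D=V_E,\qquad X_{A'}V_D=V_{D\setminus A'},\qquad Y_{B'}V_D=V_{D\cup B'},$$

and $D\setminus A=D\cap E$.

Write $f\equiv g$ if $f-g$ has no pole at any $l_i$ with $i\in A$. Multiplication by $y_j$, for $j\in B$, preserves this relation.

**Claim.** *For $j\in B$ and nonempty $A'\subseteq A$, the function $y_jX_{A'}$ is equivalent to a nonnegative combination of the functions $X_F$ with $\emptyset\ne F\subseteq A'$. The coefficient of $X_{A'}$ is positive.*

*Proof.* Put $w=u_j$ and $\delta=u_j-l_j>0$, so that $y_j=1+\delta/(t-w)$. For this proof only, number the elements of $A'$ as $1,\dots,k$ so that $1/(l_m-w)$ is nonincreasing in $m$. Write

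$$X_m=x_1\cdots x_m,\qquad X_0=1,\qquad r_m=\prod_{m<s\le k}x_s(w).$$

Each $r_m$ is positive, because $w$ lies outside all these intervals. Direct calculation gives

$$\frac{x_m(t)-x_m(w)}{t-w}=\frac{x_m(t)-1}{l_m-w}.$$

Telescoping gives $X_k(t)-X_k(w)=\sum_mX_{m-1}(t)\bigl(x_m(t)-x_m(w)\bigr)r_m$. Hence

$$y_jX_k\equiv X_k+\delta\,\frac{X_k(t)-X_k(w)}{t-w}=X_k+\delta\sum_{m=1}^k\frac{r_m}{l_m-w}(X_m-X_{m-1}).$$

The multiple of $X_0$ is constant and can be dropped. The coefficient of $X_k$ is $1+\delta/(l_k-w)=y_j(l_k)$. It is positive because $l_k$ lies outside the interval of $j$.

For $1\le m<k$, we have $r_{m+1}/(l_{m+1}-w)=r_m/(u_{m+1}-w)$. So the coefficient of $X_m$ is

$$\delta r_m\Bigl(\frac1{l_m-w}-\frac1{u_{m+1}-w}\Bigr).$$

This is positive too, since

$$\frac1{l_m-w}\ge\frac1{l_{m+1}-w}>\frac1{u_{m+1}-w}.$$

The first inequality is our numbering. The second holds because $s\mapsto1/(s-w)$ decreases on any interval avoiding $w$. This proves the claim.

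Apply the claim once for each $j\in B$. We obtain $X_AY_B\equiv\sum\alpha_{A'}X_{A'}$, with $\alpha\ge0$ and $\alpha_A>0$.

Reflecting the real line exchanges lower and upper endpoints, and hence the functions $x$ and $y$. The same argument therefore gives $\beta\ge0$ such that $X_AY_B-\sum\beta_{B'}Y_{B'}$ has no pole at any $u_j$ with $j\in B$.

The sets $\{l_i:i\in A\}$ and $\{u_j:j\in B\}$ are disjoint. Subtracting both sums from $X_AY_B$ thus leaves a rational function with no poles. It is bounded at infinity, so it is constant. This proves (3). ∎

### B.3 Proof of Proposition 7

Fix $P\in\mathcal P$. By Proposition 5, the vectors $\lambda\ge0$ with

$$P=\sum_{D\text{ canonical}}\lambda_DV_D$$

form a nonempty set. All the polynomials are monic, so $\sum_D\lambda_D=1$ and this set is compact. List the canonical sets in nondecreasing order of size, and choose the lexicographically largest $\lambda$.

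Suppose its support contains incomparable sets $D,E$. Apply Proposition 6, and use Proposition 5 to replace each noncanonical $V_F$ by a convex combination of canonical ones. The set $D\cap E$ is canonical, so its coefficient remains positive.

Let $e_D$ denote the coordinate vector of $D$. For small $\epsilon>0$,

$$\lambda+\epsilon(\mu+ce_D-e_E)$$

is another nonnegative representation of $P$. Only coordinates $D$ and $E$ can decrease. The earlier coordinate $D\cap E$ strictly increases. This contradicts the choice of $\lambda$. ∎

### B.4 Correctness of Algorithm 1

We prove a slightly stronger statement by induction on $|J|$. On a polynomial of degree at most $|J|$, the algorithm accepts exactly when that polynomial is a nonnegative combination of the corner polynomials for $J$. For monic inputs of degree $n$, this is membership in $\mathcal P$. The case $J=\emptyset$ is immediate.

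Let $i$ be first in its block. Then $u_j<l_i$ for $j<i$ in $J$, and $u_j>l_i$ for $j\ge i$. So $U(l_i)\ne0$. The division in step 4 is exact by the choice of $\lambda$. If the algorithm accepts, reversing its steps gives the required nonnegative combination.

Conversely, suppose $P$ is such a combination. By Proposition 7 and scaling, write $P=\sum_D\lambda_DV_D$ with nonnegative coefficients supported on a chain of canonical sets. Let $i$ be first in its block.

- If $i\in D$, then $V_D(l_i)=0$.
- If $i\notin D$, then $D$ misses that whole block, so $V_D(l_i)/U(l_i)=Y_D(l_i)>0$.

Consequently,

$$\frac{P(l_i)}{U(l_i)}=\lambda_\emptyset+\sum_{D\ne\emptyset,\ i\notin D}\lambda_DY_D(l_i).$$

The smallest nonempty set in the support, if there is one, contains the first index of some block. That index lies in every nonempty set of the support. Thus the minimum in step 2 is $\lambda_\emptyset\ge0$, and every minimizing index lies in all nonempty sets of the support.

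Step 4 therefore produces a nonnegative combination of the corner polynomials for $J\setminus\{i\}$. These intervals are still ordered, so induction applies.

It remains to bound the size of the numbers. Run the algorithm without rejecting. The removed indices form a maximal chain $D_0\subset\dots\subset D_n$ of canonical sets. The polynomials $V_{D_0},\dots,V_{D_n}$ are linearly independent. Indeed, evaluation at the first removed endpoint vanishes on all but $V_{D_0}$, and we can divide by that factor and repeat.

The computed coefficients are the coordinates of the input in this basis. They have polynomial bit length by Cramer's rule. Each intermediate polynomial is a partial sum of this expansion with common linear factors removed, so it also has polynomial bit length. ∎

### B.5 Proof of Theorem 4

**Algorithm.** Since the rules contain no constants, $Z_1$ and $Z_2$ are symmetric and multi-affine. Write $Z_j=\sum_{k=0}^na_{jk}e_k(p)$ in elementary symmetric polynomials. Then

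$$Z_j(s,\dots,s)=\sum_ka_{jk}\binom nks^k.$$

Calls at $n+1$ distinct rationals in $(0,1)$ determine all coefficients. Substituting a value for a sensor preserves symmetry in the others, so single-point intervals can now be removed.

We use the following consequence of the Yudin–Nemirovski theorem [11, Section 4.3]. Suppose a convex body has a membership oracle, and we know rational concentric balls inside and around it. Then the minimum of a rational linear function can be approximated within $2^{-b}$ in oracle time polynomial in $b$, the dimension, and the bit length of the data.

Regard $\mathcal P$ as a subset of the $n$-dimensional affine space of monic polynomials. Algorithm 1 decides membership. By B.4, a chain produced by that algorithm spans a full-dimensional simplex with vertices of polynomial bit length. Its barycenter is therefore the center of an inner ball with radius $2^{-\mathrm{poly}}$. All coefficients of points in $\mathcal P$ have absolute value at most $2^n$, which gives an outer ball.

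The corner values of $Z_1-\theta Z_2$ have a computable common denominator of polynomial bit length. A sufficiently accurate approximation therefore gives their minimum exactly. Its sign decides whether $\min R>\theta$.

The corner values of $R$ also have polynomial bit length. Binary search on $\theta$ and rational reconstruction give $\min R$. To find a minimizing corner, fix the sensors one at a time to an endpoint that preserves the minimum. Applying the same procedure to $1-R$ gives the maximum.

**Lower bound.** Run a deterministic algorithm against an MLN with $Z_1=1/2$ and $Z_2=1$, and suppose it makes at most $n$ calls. Symmetric multi-affine polynomials form a space of dimension $n+1$. So a nonzero one, $\Delta$, with rational coefficients vanishes at all queried vectors.

The box has nonempty interior, so $\Delta$ is nonzero at some corner. Scale $\Delta$ so that it is negative there and $|\Delta|<1/2$ on $\{0,1\}^n$. Let $\Delta_k$ be its value on vectors with $k$ ones, and let $\varphi_k$ say that exactly $k$ objects satisfy $S$.

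Give $\varphi_k\wedge v$ weight $\ln(\frac12+\Delta_k)$, and give $\varphi_k\wedge\neg v$ weight $\ln(\frac12-\Delta_k)$. This MLN has $Z_1=1/2+\Delta$ and $Z_2=1$. It gives the same answers to all calls, but its minimum is below $1/2$. ∎

## Appendix C: Approximation with Several Unary Sensor Predicates

We prove Theorem 8. With $K$ sensor predicates, object $i$ takes the truth pattern $x\in\{0,1\}^K$ with a probability $\pi_i(x)\ge\gamma^K$. At corners, each object has at most $2^K$ choices of $\pi_i$. By symmetry, $Z_1$ and $Z_2$ are fixed nonnegative combinations of the coefficients of

$$\prod_{i=1}^n\sum_x\pi_i(x)t_x.\tag{4}$$

**Signatures.** Put $Q=\lceil n/(\varepsilon\gamma^K)\rceil$ and $d=\lceil\log_5(2n/\varepsilon)\rceil$. Round each $\pi_i(x)$ up to a multiple $\bar\pi_i(x)$ of $1/Q$. This multiplies every coefficient of (4) by a factor in $[1,e^\varepsilon]$.

Assign $\bar\pi_i$ to a *cell* according to the integers $\lfloor\log_{1.1}(Q\bar\pi_i(x))\rfloor$. There are $O(\log Q)^{2^K}$ cells. The *signature* of a corner lists, for each cell and each multi-index $\alpha$ with $|\alpha|\le d$, the integer

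$$\sum_{i\text{ in the cell}}\ \prod_x\bigl(Q\bar\pi_i(x)\bigr)^{\alpha_x}.$$

Each such integer is at most $nQ^d$, so there are $\exp(\operatorname{polylog}Q)$ signatures. Signatures add over objects. Dynamic programming therefore finds one corner for each attainable signature. Evaluate $R$ at these corners and return the best.

**Accuracy.** Consider a cell containing $m$ objects, and let $\beta(x)$ be its lower boundary in coordinate $x$. In the part of the rounded product (4) belonging to this cell, the coefficient of $\prod_xt_x^{k_x}$ is

$$\operatorname{per}(A)\prod_x\frac{\beta(x)^{k_x}}{k_x!}.$$

Here $A$ is the $m\times m$ matrix with $k_x$ copies of the column $(\bar\pi_i(x)/\beta(x))_i$. Its entries lie in $[1,1.1]$.

Barvinok [1] proved that a complex matrix whose entries are all within $1/2$ of 1 has nonzero permanent. Let $\mathbf J$ be the all-ones matrix. Then $g(z)=\operatorname{per}(\mathbf J+z(A-\mathbf J))$ has degree at most $m$ and no zeros in $|z|\le5$. Factoring $g$ and expanding the logarithm of each factor shows that the degree-$d$ Taylor polynomial of $\ln g$ approximates $\ln g(1)$ within $m5^{-d}$.

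The coefficients of $g$ through order $d$ are symmetric polynomials of degree at most $d$ in the vectors $\bar\pi_i$. Such polynomials are determined by the power sums of degree at most $d$. The signature therefore determines this Taylor polynomial.

For two corners with the same signature, corresponding coefficients in the cell thus differ by a factor of at most $e^{2m5^{-d}}$. All coefficients are nonnegative, so multiplying over cells gives a factor of at most $e^{2n5^{-d}}\le e^\varepsilon$. After undoing the rounding, each of $Z_1$ and $Z_2$ differs by a factor of at most $e^{2\varepsilon}$. Hence $R$ differs by a factor of at most $e^{4\varepsilon}$. Apply this to a minimizing corner and the stored corner with its signature. ∎
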